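\documentclass{amsart}

\usepackage[T1]{fontenc}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{mathrsfs}

\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{defi}{Definition}
\newtheorem{algo}{Algorithm}

\newcommand{\C}{\mathscr{C}}
\newcommand{\K}{\mathscr{K}}
\newcommand{\A}{\mathscr{A}}
\newcommand{\B}{\mathscr{B}}
\newcommand{\Lp}{\mathsf{L}}
\newcommand{\Rp}{\mathsf{R}}
\newcommand{\gf}{\vartriangleright}
\newcommand{\can}[1]{\widehat{#1}}
\DeclareMathOperator{\Ker}{Ker}

\title{Computing canonical forms from the outcomes of sums}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The canonical form of a combinatorial game determines its behaviour in every sum. We prove an efficient converse for finite loop-free games, impartial or partizan, in normal or mis\`ere play: if the canonical form of $G$ has $n$ distinct positions, it can be recovered from the outcomes of $O(n^2)$ sums $G+X$, with no other access to $G$. The running time is polynomial in $n$ and, in mis\`ere play, in a given bound on the length of the game. The number of sums is optimal up to a constant factor, except for impartial games in normal play. For mis\`ere impartial games, we also construct a single game $U_n$ of polynomial size such that every winning strategy for $G+U_n$ spells out the canonical form of $G$, whenever $G$ lasts at most $n$ moves and this form has at most $n$ positions. Finally, we show that small partizan canonical forms can be computed with alpha-beta pruning.
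\end{abstract}

\maketitle

\section{Introduction}

A \emph{combinatorial game} is played by two players, Left and Right, who move in turn, without chance or hidden information. All our games are finite and loop-free. They are called \emph{impartial} when the two players always have the same moves, and \emph{partizan} when this is not required. A player with no move loses in \emph{normal} play and wins in \emph{mis\`ere} play. These choices give four theories. In each of them a game has a \emph{canonical form}, the simplest game that can replace it in all sums. For impartial games in normal play, this form is a Nim-heap, the \emph{nimber}.

One can solve a sum either by searching its game tree or by computing the canonical forms of its components. Lemoine and Viennot \cite{lv} showed that for nimbers these two approaches cannot be separated. A solution tree for $G+H$ already contains the nimber of one component. Moreover, the nimber of $G$ can be found by solving $G+*0$, $G+*1$, and so on, so that any method of pruning for outcomes becomes one for nimbers. Further pruning methods for nimbers are given in \cite{br}. Sums are essential here: Burke, Ferland and Teng \cite{bft} proved that nimbers of Undirected Geography are PSPACE-hard to compute, although the outcome of a single position is easy.

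Lemoine and Viennot point out that their algorithms do not apply to mis\`ere play. In the three other theories, canonical forms are usually computed from the bottom up, through the canonical forms of all the positions of the game tree, which can be far more complicated than the result. Some recent partizan solvers rely on search in order to avoid this cost \cite{mcgs}. Trying the candidates in turn is hopeless, since there are $2^{\Theta(n^2)}$ canonical forms with $n$ positions. In mis\`ere play, one cannot even check a candidate by subtracting it.

We prove that canonical forms nevertheless reduce to outcomes of sums in all four theories. If the canonical form of $G$ has $n$ positions, the outcomes of $O(n^2)$ sums $G+X$ are enough to compute it. The rest of the work is polynomial in $n$ and, in mis\`ere play, in a given bound on the length of the game. For mis\`ere impartial games we obtain more: one game of size polynomial in $n$ identifies all the canonical forms with at most $n$ positions, as a Nim-heap does in normal play.

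The closest earlier results are the constructions of Conway \cite{onag} and Siegel \cite{siegelp}, which produce a game distinguishing two \emph{given} inequivalent mis\`ere games. Our problem is to identify an \emph{unknown} game, in the spirit of Angluin's learning of automata from queries \cite{angluin}. We know of no earlier polynomial bound for it outside the case of nimbers.

Sections 2 and 3 recall the notions we need. In section 4, we state the main theorems and construct the mis\`ere substitute for the Nim-heap. In section 5, we give the algorithms that compute canonical forms. In section 6, we prove lower bounds and apply the partizan algorithm to the search of game trees.

\section{Background}

\subsection{Games and followers}

A partizan game $G=\{G^L\mid G^R\}$ is a pair of finite sets of games, its Left and Right \emph{options}. An impartial game is a single finite set of options $G'$. The sign $=$ always means that two games are identical. We write $0$ for the game with no option, and $*m=\{*0,\dots,*(m-1)\}$ for the Nim-heap with $m$ matches. The integer $m\geq 0$ is the game in which Left has $m$ successive moves and Right has none, and $-m$ is its mirror image. A \emph{Left end} is a game with no Left option, and a \emph{Right end} is a game with no Right option.

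A \emph{follower} of $G$ is a game reached from $G$ by a sequence of moves, possibly empty and not necessarily alternating. It is \emph{proper} if it differs from $G$. The \emph{size} $|G|$ is the number of distinct followers, and the \emph{height} is the length of a longest sequence of moves. The height is less than the size. Games are stored as acyclic graphs, so that a follower need not be repeated.

\subsection{Sums and solution trees}

A move in the \emph{sum} $G+H$ is a move in exactly one of the two components. An impartial game is \emph{winning} if the player to move can force a win, and \emph{losing} otherwise. A \emph{solution tree} is a part of the game tree that proves the outcome of the root: it contains all the options of each of its losing nodes, and one losing option of each of its non-terminal winning nodes.

\subsection{Outcome queries}

\begin{defi}
A \emph{query} about $G$ consists of a game $X$ and a choice of first player. Its answer is the winner of $G+X$. In the impartial theories, $X$ must be impartial.
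\end{defi}

The running time of an algorithm that uses queries includes the time needed to write down each $X$, but not the time needed to solve $G+X$.

\section{Canonical form}

\subsection{Indistinguishability}

Fix one of the four theories. Two games are \emph{indistinguishable}, written $G\sim H$, if all queries about them have the same answers. We recall below which games are called canonical. The following theorem is due to Sprague and Grundy for nimbers, to Siegel \cite{siegelp} for mis\`ere partizan games, and to Conway \cite{onag} in the two other cases. See also \cite{cgt}.

\begin{theo}[Canonical form]
\label{canon}
Every game $G$ is indistinguishable from a unique canonical game $\can G$. The followers of a canonical game are canonical.
\end{theo}

The usual simplification from the bottom up computes $\can G$ in time polynomial in $|G|$, and increases neither the size nor the height.

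\subsection{Impartial games}

In normal play, the canonical games are the Nim-heaps. In mis\`ere play, we say that $G$ \emph{simplifies} to $T$ when:
\begin{itemize}
\item the options of $T$ form a proper subset of the options of $G$;
\item every other option of $G$ has $T$ as an option;
\item if $T=0$, then $G$ is winning.
\end{itemize}
In that case $G\sim T$, by a theorem of Grundy and Smith \cite{gs}. A game is canonical when none of its followers simplifies \cite[Section 2]{siegeli}. The Nim-heaps are canonical, but they are far from being the only such games.

The \emph{colour} of an impartial game is its mis\`ere Grundy value. The colour of $0$ is $1$, and the colour of any other game is the least non-negative integer that is not the colour of one of its options. By induction, $G+*c$ is losing in mis\`ere play if and only if $G$ has colour $c$, and a game of height at most $h$, with $h\geq1$, has colour at most $h$.

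\subsection{Partizan games}

We write $G\geq H$ if Left wins $G+X$ whenever she wins $H+X$ with the same first player. We write
\[
G\gf H \quad\text{if}\quad G^L\geq H \text{ for some } G^L, \ \text{ or } \ G\geq H^R \text{ for some } H^R .
\]
In mis\`ere play, let $\pi(G,H)$ be the condition that $G$ is a Left end if $H$ is one, and that $H$ is a Right end if $G$ is one. In normal play, let $\pi(G,H)$ be always true.

\begin{prop}
\label{compare}
$G\geq H$ if and only if $\pi(G,H)$ holds, $G\gf H^L$ for every $H^L$, and $G^R\gf H$ for every $G^R$.
\end{prop}

This is classical in normal play, where $G\gf H$ is equivalent to $H\not\geq G$. In mis\`ere play it is the combination of Theorems 5.3 and 5.4 of \cite{siegelp}. It follows that an inequality true in mis\`ere play is true in normal play \cite[Theorem 7.1]{siegelp}.

A Left option $G^L$ is \emph{dominated} if another Left option is $\geq G^L$, and \emph{reversible} if $G\geq G^{LR}$ for one of its Right options $G^{LR}$. The definitions for Right are symmetric. In both conventions, a game is canonical when no follower has a dominated or reversible option.

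\section{Canonical forms are inevitable}

\subsection{Main results}

Given $\can G$, any query about $G$ can be answered in time polynomial in $|\can G|$ and $|X|$. Our main theorem is the converse: a method that solves the sums $G+X$ also computes $\can G$, with polynomial overhead.

\begin{theo}[Inevitability of canonical forms]
\label{main}
In each of the four theories, there is a deterministic algorithm which, given a bound $h\geq 1$ on the height of $\can G$ and access to $G$ through queries only, computes $\can G$. It makes $O(n^2)$ queries and runs in time polynomial in $n$ and $h$, where $n=|\can G|$ is not known in advance. In normal play the bound $h$ is not needed, and the time is polynomial in $n$.
\end{theo}

Any bound on the height of $G$ can serve as $h$, for example $3p$ for Sprouts with $p$ spots. For nimbers, the theorem is the algorithm of \cite{lv}, which makes $n$ queries. The other cases are proved in section 5.

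For mis\`ere impartial games, we will deduce it from two stronger statements. The first is a mis\`ere version of the fact that, in normal play, $G\sim *m$ exactly when $G+*m$ is losing.

\begin{theo}[Equality test]
\label{equality}
Consider impartial games in mis\`ere play. Given $h\geq1$ and a canonical game $K$ of height at most $h$, one can construct, in time polynomial in $|K|$ and $h$, a game $T_{K,h}$ such that, whenever $\can G$ has height at most $h$,
\[
G+T_{K,h}\text{ is losing}\iff G\sim K .
\]
\end{theo}

The second provides one game that works for all candidates at once.

\begin{theo}[Universal game]
\label{universal}
Consider impartial games in mis\`ere play. One can construct, in time polynomial in $n$, a game $U_n$ with the following properties for every $G$ such that $|\can G|\leq n$.
\begin{enumerate}
\item The game $\can G$ can be computed in time polynomial in $n$ from the outcomes of the sums $G+X$, where $X$ ranges over the followers of $U_n$.
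\item If $G$ has height at most $n$, then $G+U_n$ is winning, and $\can G$ can be read from the first three moves of any solution tree for this sum.
\end{enumerate}
\end{theo}

In the rest of this section, games are impartial and play is mis\`ere.

\subsection{Losing sets}

Fix $h\geq 1$. A set of games is \emph{closed} if it contains the options of its members, and \emph{independent} if it contains no option of any of its members. Let $\C$ be any closed set of canonical games of height at most $h$. The \emph{losing set} of a game $X$ is
\[
\Lambda(X)=\{g\in\C : g+X\text{ is losing}\}.
\]
In particular, the colour classes $C_c=\Lambda(*c)$, for $0\leq c\leq h$, are independent and form a partition of $\C$.

The \emph{kernel} of $S\subseteq\C$ is defined by induction on the height: $g\in\Ker S$ if $g\in S$ and no option of $g$ lies in $\Ker S$. An independent set is its own kernel. If $X\neq0$, then $g+X$ is not terminal, so it is losing exactly when all its options are winning. Hence
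\begin{equation}
\label{kernel}
\Lambda(X)=\Ker\Bigl(\C\setminus\bigcup_{X'\in X}\Lambda(X')\Bigr)\qquad (X\neq 0).
\end{equation}
This formula lets us use $X$ as a computing device.

\begin{defi}
A \emph{program} is a finite sequence of instructions, each of which defines a subset of $\C$. An instruction takes a colour class, the union of two earlier sets, the complement of an earlier set, or the kernel of an earlier set.
\end{defi}

A program can evaluate any Boolean circuit whose inputs are memberships in earlier sets, with a number of instructions linear in the size of the circuit.

\begin{prop}
\label{program}
From $h$ and a program of length $s$, one can construct in time polynomial in $s$ and $h$, for every set $S$ of the program, a game $X_S$ such that $\Lambda(X_S)=\Ker S$. These games do not depend on $\C$.
\end{prop}

\begin{proof}
We build one acyclic graph. To each set $S$ of the program we attach a non-empty list of vertices whose losing sets have union $S$. For $C_c$ we take $*c$, and for a union we merge the two lists.

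Let $\mathscr X$ be the list of $S$. For $0\leq i\leq h$, add a game $Y_i$ whose options are the members of $\mathscr X$ and $Y_0,\dots,Y_{i-1}$. By \eqref{kernel}, $\Lambda(Y_i)$ is disjoint from $S$. We claim that a game $g\notin S$ of height at most $i$ lies in $\Lambda(Y_0)\cup\dots\cup\Lambda(Y_i)$. Indeed, by induction on $i$, all its options lie in $S\cup\Lambda(Y_0)\cup\dots\cup\Lambda(Y_{i-1})$. Either $g$ also lies in this union, or \eqref{kernel} puts it in $\Lambda(Y_i)$. Thus $Y_0,\dots,Y_h$ is a list for the complement of $S$.

Finally, put $X_S=\{Y_0,\dots,Y_h\}$. Then $\Lambda(X_S)=\Ker S$ by \eqref{kernel}, which also gives a list for $\Ker S$. Each instruction adds $O(h)$ vertices.
\end{proof}

\subsection{Detecting options}

The instruction we lack is ``$g$ has an option in $S$''. A kernel does not provide it directly, because a move into $S$ may be answered by a move back to a game that resembles $g$. This cannot happen when $S$ lies in a closed set that does not contain $g$.

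Let $H\subseteq\C$ be closed, possibly empty. For $S\subseteq H$, let $\Diamond_H S$ be the set of games of $\C\setminus H$ that have an option in $S$.

\begin{prop}
\label{diamond}
The set $\Diamond_H S$ is obtained from $H$ and $S$ with $O(h^2)$ instructions.
\end{prop}

\begin{proof}
For two colours $c$ and $e$, let $W=(C_c\setminus H)\cup(S\cap C_e)$. The options of a member of $S\cap C_e$ lie in $H\setminus C_e$, hence outside $W$. So $S\cap C_e\subseteq\Ker W$. Since $C_c$ is independent, a member of $C_c\setminus H$ is outside $\Ker W$ exactly when it has an option in $S\cap C_e$. Therefore $\Diamond_HS$ is the union, over all $c$ and $e$, of the sets $(C_c\setminus H)\setminus\Ker W$.
\end{proof}

For $g\in\C\setminus H$, the \emph{trunk} $\tau(g)$ is the game whose options are the options of $g$ that lie in $H$. We call $g$ \emph{minimal} if $\tau(g)=g$. To enlarge $H$, we must recognise the minimal games, and this is where we use that the members of $\C$ are canonical.

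For $S\subseteq C_c\setminus H$, define
\[
S_0=S,\qquad S_{r+1}=S_r\cap\bigcap_{e\neq c}\Ker\bigl(S_r\cup(C_e\setminus H)\bigr),\qquad S^\sharp=S_h .
\]
The set $S^\sharp$ is obtained from $H$ and $S$ with $O(h^2)$ instructions.

\begin{prop}
\label{sieve}
Let $S\subseteq C_c\setminus H$.
\begin{enumerate}
\item Every minimal game of $S$ lies in $S^\sharp$.
\item If $g\in S^\sharp$, and all the followers of $g$ that lie in $S$ have the same trunk, then $g$ is minimal.
\end{enumerate}
\end{prop}

\begin{proof}
A minimal game lies in the kernel of every subset of $\C\setminus H$ that contains it. This proves (1).

For (2), let $T$ be the common trunk. We prove by induction on $r$ that every follower $y$ of $g$ which lies in $S_r$ and has height at most $r$ is minimal. For $r=0$, we have $y=0$, which is minimal.

Let now $y\in S_{r+1}$ have height at most $r+1$, and suppose that $y$ has options outside $H$. Let $y'$ be any of them, and let $e\neq c$ be its colour. Put $W=S_r\cup(C_e\setminus H)$. Since $y\in\Ker W$, the game $y'$ lies in $W\setminus\Ker W$, so it has an option $y''\in\Ker W$. This option does not have colour $e$, hence $y''\in S_r$. By induction $y''$ is minimal, that is, $y''=\tau(y'')=T$.

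Thus $y$ is obtained from its trunk $T$ by adding options, each of which has $T$ as an option. Moreover $T=y''$ has the same colour as $y$. So if $T=0$, then $y$ has colour $1$ and is winning. Therefore $y$ simplifies to $T$, which is impossible since $y$ is canonical. The case $r=h$, $y=g$ gives (2).
\end{proof}

\subsection{The equality test}

\begin{proof}[Proof of theorem \ref{equality}]
Let $\C$ contain all canonical games of height at most $h$. List the followers of $K$ as $K_1,\dots,K_m=K$, each after its options. We write a program for the singletons $\{K_i\}$, in this order.

Suppose that this is done for $K_1,\dots,K_{i-1}$, and let $H$ be the closed set formed by these games. Let $c$ be the colour of $K_i$, and put
\[
S=\{g\in C_c\setminus H:\tau(g)=K_i\}.
\]
This is a Boolean combination of $C_c$, $H$ and the sets $\Diamond_H\{K_j\}$ for $j<i$. All the members of $S$ have the same trunk, and the only minimal one is $K_i$. So $S^\sharp=\{K_i\}$ by proposition \ref{sieve}.

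The whole program has length $O(m^2h^2)$. Since $\{K\}$ is independent, proposition \ref{program} gives a game $T_{K,h}$ with losing set $\{K\}$. Finally, $G+T_{K,h}$ and $\can G+T_{K,h}$ have the same outcome.
\end{proof}

\subsection{The universal game}
\label{univsec}

We now carry out this construction for all the games of size at most $n$ simultaneously.

We first encode each game of size at most $n$ by a word of $\ell=n^2$ bits. Order its followers by height, and order those of equal height lexicographically by their sets of options, whose members have already been ordered. The \emph{code} of the game is the adjacency matrix for this order, completed with zeros to an $n\times n$ matrix. The code determines the game, and both encoding and decoding take polynomial time.

There are too many possible trunks to treat them one at a time, so we use standard ideas from hashing \cite{fks} and group testing \cite{ks}. Read the words of $\ell$ bits as integers, and call \emph{bucket} a residue class modulo one of the first $n\ell$ primes. There are polynomially many buckets. The difference of two distinct words has fewer than $\ell$ prime divisors, which gives the following property.
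\begin{itemize}
\item[(B)] In a set of at most $n$ words, each word lies in a bucket that contains no other word of the set.
\end{itemize}

\begin{prop}
\label{codes}
Let $h=n$, and let $\C$ be the set of canonical games of size at most $n$. One can construct, in time polynomial in $n$, a program that defines the sets
\[
D_j=\{g\in\C:\text{bit $j$ of the code of $g$ is }1\}\qquad(1\leq j\leq\ell).
\]
\end{prop}

\begin{proof}
Let $H_i$ be the closed set of games of $\C$ of height less than $i$. Thus $H_0=\varnothing$ and $H_n=\C$. Suppose that the program already defines $H=H_i$ and the sets $D_j\cap H$. We pass to $i+1$ in two steps, each of which appends a number of instructions bounded by a fixed polynomial in $n$.

\emph{Step 1: the code of the trunk.} For each bucket $B$, each index $j$ and each $\varepsilon\in\{0,1\}$, a Boolean circuit defines the set of $y\in H$ whose code lies in $B$ and has bit $j$ equal to $\varepsilon$. Apply $\Diamond_H$ to this set, and call the result $E(B,j,\varepsilon)$.

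Let $g\in\C\setminus H$. Exactly one option of $\tau(g)$ has its code in $B$ if and only if, for every $j$, the game $g$ lies in exactly one of $E(B,j,0)$ and $E(B,j,1)$. In that case, these memberships give the code of the option. By (B), every option of $\tau(g)$ is found in this way. Also $|\tau(g)|\leq n$, since the proper followers of $\tau(g)$ are proper followers of $g$.

So the code of $\tau(g)$ can be computed in polynomial time from the memberships of $g$ in the sets $E(B,j,\varepsilon)$. Convert this computation into a Boolean circuit, and append it to the program.

\emph{Step 2: the minimal games.} With step 1, we can define the set $S_{B,c}$ of games $g\in C_c\setminus H$ such that the code of $\tau(g)$ lies in $B$. Put
\[
M=(\C\setminus H)\setminus\bigcup_{B,c}\bigl(S_{B,c}\setminus S_{B,c}^\sharp\bigr).
\]
By proposition \ref{sieve}(1), $M$ contains all the minimal games. Conversely, let $g\in M$ have colour $c$. The followers of $g$ outside $H$ have at most $n$ distinct trunks. By (B), some bucket $B$ contains the code of $\tau(g)$ and the code of none of the other trunks. Then $g\in S_{B,c}$, and so $g\in S^\sharp_{B,c}$ because $g\in M$. All the followers of $g$ in $S_{B,c}$ have the same trunk, so $g$ is minimal by proposition \ref{sieve}(2).

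The minimal games are exactly the games of height $i$, so $H_{i+1}=H\cup M$. On $M$ we have $g=\tau(g)$, and step 1 provides the sets $D_j\cap M$.
\end{proof}

\begin{proof}[Proof of theorem \ref{universal}]
Append to this program the independent sets $C_c\setminus D_j$ and $C_c\cap D_j$, for $0\leq c\leq n$ and $1\leq j\leq\ell$. Let $X_{c,j,0}$ and $X_{c,j,1}$ be the corresponding games of proposition \ref{program}. With $e$ ranging over $0,\dots,n$, define
\begin{align*}
Y_{c,j}&=\{X_{c,j,0},\,X_{c,j,1}\}\cup\{*e:e\neq c\},\\
Z_c&=\{Y_{c,1},\dots,Y_{c,\ell}\}\cup\{*e:e\neq c\},\\
U_n&=\{Z_0,\dots,Z_n\}.
\end{align*}
If $|\can G|\leq n$, then $G+X_{c,j,\varepsilon}$ is losing exactly when $G$ has colour $c$ and bit $j$ of the code of $\can G$ is $\varepsilon$. This proves (1).

For (2), run the same program with $\C$ enlarged to all canonical games of height at most $n$. Whatever the sets $D_j$ become, $\Lambda(X_{c,j,0})$ and $\Lambda(X_{c,j,1})$ still form a partition of $C_c$. So \eqref{kernel} gives in turn
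\[
\Lambda(Y_{c,j})=\varnothing,\qquad\Lambda(Z_c)=C_c,\qquad\Lambda(U_n)=\varnothing.
\]
These equalities apply to the canonical forms of $G$ and of all its options.

Let $c$ be the colour of $G$. The sum $G+U_n$ is winning, and its only losing option is $G+Z_c$. A solution tree therefore contains this node and all its options $G+Y_{c,j}$. The only losing option of $G+Y_{c,j}$ is $G+X_{c,j,\varepsilon}$, where $\varepsilon$ is bit $j$ of the code of $\can G$. The moves chosen by the tree at these $\ell$ nodes thus spell out the code.
\end{proof}

The same construction describes all the losing sets of small games. In normal play, a losing set is just the class of one nimber.

\begin{prop}
Let $\C$ be the set of canonical games of size at most $n$. If $S\subseteq\C$ is independent, and a Boolean circuit of size $s$ decides from the code of $g\in\C$ whether $g\in S$, then $S=\Lambda(X)$ for a game $X$ of size polynomial in $n$ and $s$. Conversely, every set $\Lambda(X)$ is independent and is decided by a circuit of size polynomial in $n$ and $|X|$.
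\end{prop}

\begin{proof}
Append the circuit to the program of proposition \ref{codes} and apply proposition \ref{program}. Conversely, $g+X$ and $g'+X$ cannot both be losing, and the outcome of $g+X$ is computed by going through at most $n|X|$ pairs of followers.
\end{proof}

\section{Computation algorithms}

\subsection{Computation of a mis\`ere impartial canonical form}

\begin{algo}[Mis\`ere impartial games]
\label{algimp}
Given a bound $h\geq1$ on the height of $\can G$:
\begin{enumerate}
\item Query $G+*0$, $G+*1,\dots$ until the colour $c$ of $G$ is found.
\item For each power of two $N\geq c$, in increasing order, query the $N^2$ sums $G+X_{c,j,1}$, with the games of paragraph \ref{univsec} built for size $N$. Write $1$ for each losing sum and $0$ for each winning sum. If this word is the code of a canonical game $K$ of height at most $h$, query $G+T_{K,h}$, and return $K$ if this sum is losing.
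\end{enumerate}
\end{algo}

By theorem \ref{equality}, a returned game is equal to $\can G$. Let $n=|\can G|$. Since $c\leq n$, the algorithm stops at the latest with the first power of two $N\geq n$. It therefore makes $O(n^2)$ queries, in time polynomial in $n$ and $h$. This proves theorem \ref{main} for mis\`ere impartial games.

\subsection{Reformulating tests as outcome computations}

The rest of this section concerns partizan games, in both conventions. We will see in proposition \ref{nouniv} that they have no universal game of polynomial size, so a different method is needed. We will use queries about $G$ to simulate queries about the followers of $\can G$, although we cannot make any move in $G$.

For two Boolean functions $u$ and $v$ on games, define $\Lp[u,v]$ and $\Rp[u,v]$ by simultaneous induction:
\begin{equation}
\label{play}
\begin{aligned}
\Lp[u,v](g)&=u(g)\vee\bigvee_{g^L}\Rp[u,v](g^L),\\
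\Rp[u,v](g)&=v(g)\wedge\bigwedge_{g^R}\Lp[u,v](g^R).
\end{aligned}
\end{equation}
They tell whether Left wins, moving first or second, in the following variant of normal play on $g$: Left may claim victory on her turn if $u$ is true, and Right may claim victory on his turn if $v$ is false.

\begin{defi}
A \emph{test} is a Boolean function on games, given by a circuit with gates $\vee$ and $\wedge$ of any arity, including the constants $0$ and $1$, and \emph{play gates} $\Lp[u,v]$ and $\Rp[u,v]$. In mis\`ere play, we also allow the two \emph{atoms} ``$g$ is a Left end'' and ``$g$ is not a Right end''. The \emph{depth} of a test is the largest number of play gates on a path of the circuit.
\end{defi}

\begin{prop}
\label{realise}
Given $h$ and a test $\varphi$ with $s$ gates, one can construct in polynomial time a game $X$ of size $O(s+h)$ such that, for every $g$ of height at most $h$, Left wins $g+X$ moving first if and only if $\varphi(g)=1$. In particular, $g\sim g'$ implies $\varphi(g)=\varphi(g')$.
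\end{prop}

\begin{proof}
We consider only games $g$ of height at most $h$. Let $a_X(g)$ and $b_X(g)$ tell whether Left wins $g+X$ moving first and second respectively.

Let $\top$ be the integer $h+1$ in normal play and $-(h+1)$ in mis\`ere play. In $g+\top$, the player who owns the integer never runs out of moves, since the opponent can move at most $h$ times. So $a_\top=b_\top=1$ in both conventions. The mirror image $\bot$ has $a_\bot=b_\bot=0$.

If both players have an option in $X$, then in both conventions
\[
a_X=\Lp[u,v],\quad b_X=\Rp[u,v],\qquad\text{where}\quad u=\bigvee_{X^L}b_{X^L},\quad v=\bigwedge_{X^R}a_{X^R}.
\]
In particular, for $m\geq0$,
\begin{align*}
X=\{\bot,Y_1,\dots,Y_m\mid\bot\}&\quad\text{has}\quad b_X=0\ \text{ and }\ a_X=\textstyle\bigvee_i b_{Y_i},\\
X=\{\top\mid\top,Y_1,\dots,Y_m\}&\quad\text{has}\quad a_X=1\ \text{ and }\ b_X=\textstyle\bigwedge_i a_{Y_i}.
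\end{align*}
For each gate $\psi$ we construct two games $X_\psi$ and $Y_\psi$ with $a_{X_\psi}=b_{Y_\psi}=\psi$. The two formulas with $m=1$ produce either game from the other, so it suffices to construct one. The same formulas handle the gates $\vee$ and $\wedge$. The game $\{Y_u\mid X_v\}$ handles the two play gates with inputs $u$ and $v$.

There remain the atoms of mis\`ere play. For $X=\{\ \mid\bot\}$ we have $b_X=0$, so $a_X(g)=1$ exactly when $g$ is a Left end. For $X=\{\top\mid\ \}$ we have $a_X=1$, so $b_X(g)=1$ exactly when $g$ is not a Right end.

The last assertion follows by taking $h$ at least the heights of $g$ and $g'$.
\end{proof}

For a known game $K$, let
\[
\alpha_K(g),\qquad\beta_K(g),\qquad\gamma_K(g),\qquad\delta_K(g)
\]
be respectively the truth values of ``$g\geq K$'', ``$g\gf K$'', ``not $K\geq g$'' and ``not $K\gf g$''.

\begin{prop}
\label{comptests}
These four functions are tests, of depth at most one more than the height of $K$. They require $O(1)$ gates for each follower of $K$.
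\end{prop}

\begin{proof}
Compare \eqref{play} with proposition \ref{compare} and the definition of $\gf$. We obtain
\begin{equation}
\label{ab}
\beta_K=\Lp[u,v],\ \ \alpha_K=\Rp[u,v]\quad\text{for}\quad u=\bigvee_{K^R}\alpha_{K^R},\ \ v=\pi(\cdot,K)\wedge\bigwedge_{K^L}\beta_{K^L},
\end{equation}
and, after taking negations,
\begin{equation}
\label{gd}
\gamma_K=\Lp[u,v],\ \ \delta_K=\Rp[u,v]\quad\text{for}\quad u=\neg\pi(K,\cdot)\vee\bigvee_{K^R}\delta_{K^R},\ \ v=\bigwedge_{K^L}\gamma_{K^L}.
\end{equation}
Since $K$ is known, $\pi(\cdot,K)$ is a conjunction of atoms and $\neg\pi(K,\cdot)$ is a disjunction of atoms, possibly empty. We conclude by induction on $K$.
\end{proof}

\subsection{Questioning a follower}

A \emph{source} is a procedure that receives tests one at a time and answers each of them by $0$ or $1$. Its answer to $\varphi$ is \emph{correct for $g$} if it equals $\varphi(g)$.

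A \emph{context} is a map $\Phi$ on tests, of the form $z\mapsto\Lp[u,z]$ or $z\mapsto\Rp[z,v]$, where $u$ or $v$ is a fixed test. By \eqref{play}, the value $\Phi(z)(g)$ is non-decreasing in $z$, and it depends only on the values of $z$ on the \emph{proper} followers of $g$.

\begin{algo}[Derived source]
\label{derived}
Given a parent source, a context $\Phi$ and two tests $p$ and $q$, answer each test $\varphi$ as follows:
\begin{enumerate}
\item Send $\Phi(p\vee(q\wedge\varphi))$ to the parent source.
\item If the answer is $1$, replace $q$ by $q\wedge\varphi$ and answer $1$.
\item If the answer is $0$, replace $p$ by $p\vee(q\wedge\varphi)$ and answer $0$.
\end{enumerate}
\end{algo}

This is a form of the usual binary search for a relevant variable of a monotone function.

\begin{prop}
\label{isolate}
Suppose that the initial tests satisfy $\Phi(p)(g)=0$ and $\Phi(q)(g)=1$. Suppose that, after finitely many tests, all the answers of the parent source are correct for $g$. Then all the answers of the derived source are correct for one proper follower $y$ of $g$, which satisfies $p(y)=0$ and $q(y)=1$ for the initial tests.
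\end{prop}

\begin{proof}
The conditions $\Phi(p)(g)=0$ and $\Phi(p\vee q)(g)=1$ hold at the start, by monotonicity. They are preserved in step 2, and also in step 3, which does not change the function $p\vee q$. So at any time $p$ and $p\vee q$ differ on some proper follower of $g$. In other words, the set
\[
W=\{y: y\text{ is a proper follower of }g,\ p(y)=0,\ q(y)=1\}
\]
is never empty. Now an answer $\varepsilon$ to the test $\varphi$ replaces $W$ by $\{y\in W:\varphi(y)=\varepsilon\}$. Any member of the final set $W$ is therefore suitable.
\end{proof}

\subsection{Finding a new follower}

Let $\K$ be a finite set of known games. For a game $g$, put
\[
\A=\{K\in\K:g\gf K\},\qquad\B=\{K\in\K:K\gf g\}.
\]
The \emph{guess} for $g$ is the game $Z=\{\A\mid\B\}$, with one exception in mis\`ere play: we delete all its Left options if $g$ is a Left end, and all its Right options if $g$ is a Right end. This choice is suggested by the gift horse principle \cite{ww}. When the guess is wrong, we can aim a derived source at a follower outside $\K$.

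\begin{prop}
\label{descent}
Suppose that $g\nsim Z$. From $\K$, $\A$, $\B$ and the values at $g$ of $\alpha_Z$, $\gamma_Z$ and the atoms, one can construct a context $\Phi$ and tests $p$, $q$ such that $\Phi(p)(g)=0$, $\Phi(q)(g)=1$, and no $K\in\K$ satisfies both $p(K)=0$ and $q(K)=1$.
\end{prop}

\begin{proof}
We choose the first of the following cases that applies. The first two are considered only in mis\`ere play.
\begin{itemize}
\item[(L1)] $Z$ is a Left end and $g$ is not.
\item[(R1)] $Z$ is a Right end and $g$ is not.
\item[(L2)] $Z\not\geq g$.
\item[(R2)] $g\not\geq Z$.
\end{itemize}
In cases (L2) and (R2), the construction of $Z$ ensures that both $\pi(Z,g)$ and $\pi(g,Z)$ hold.

\emph{Cases (L1) and (L2).} Put
\[
p=\bigvee_{K\in\K\setminus\A}\alpha_K,\qquad q=\bigwedge_{K\in\A}\gamma_K .
\]
We first find a test $u$ with $u(g)=0$ and $\Lp[u,q](g)=1$.

In case (L1), $\A$ is empty, so $q=1$. Let $u$ be the atom ``is a Left end''. Then $u(g)=0$, and by induction $\Lp[u,1]$ and $\Rp[u,1]$ are identically $1$.

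In case (L2), let $u$ be as in \eqref{gd} for $K=Z$. Then $u(g)=0$, because $\pi(Z,g)$ holds and $Z^R\gf g$ for every $Z^R$. Since $\gamma_Z(g)=1$, it follows that $g$ has a Left option. So the set of Left options of $Z$ is $\A$, and \eqref{gd} reads $\gamma_Z=\Lp[u,q]$, as required.

Take $\Phi(z)=\Lp[u,z]$, so that $\Phi(q)(g)=1$. If $g^L\geq K$ with $K\in\K$, then $K\in\A$. Hence $p(g^L)=0$ for every $g^L$, and $\Phi(p)(g)=0$ by \eqref{play}.

\emph{Cases (R1) and (R2).} Put
\[
p=\bigvee_{K\in\B}\alpha_K,\qquad q=\bigwedge_{K\in\K\setminus\B}\gamma_K .
\]
We find a test $v$ with $v(g)=1$ and $\Rp[p,v](g)=0$.

In case (R1), $p=0$. Let $v$ be the atom ``is not a Right end''. Then $v(g)=1$, and by induction $\Lp[0,v]$ and $\Rp[0,v]$ are identically $0$.

In case (R2), let $v$ be as in \eqref{ab} for $K=Z$. Then $v(g)=1$. Since $\alpha_Z(g)=0$, the game $g$ has a Right option. So the set of Right options of $Z$ is $\B$, and $\alpha_Z=\Rp[p,v]$.

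Take $\Phi(z)=\Rp[z,v]$, so that $\Phi(p)(g)=0$. If $K\geq g^R$ with $K\in\K$, then $K\in\B$. Hence $q(g^R)=1$ for every $g^R$, and $\Phi(q)(g)=1$.

In all cases, each $K\in\K$ contributes either the term $\alpha_K$ to $p$ or the term $\gamma_K$ to $q$. Since $K\geq K$, we have $p(K)=1$ or $q(K)=0$.
\end{proof}

\subsection{Computation of a partizan canonical form}

In the following recursive algorithm, the set $\K$ is shared by all the calls and is initially empty.

\begin{algo}[Partizan games]
\label{algpart}
To identify a source:
\begin{enumerate}
\item In mis\`ere play, send it the two atoms.
\item Send it $\beta_K$ and $\delta_K$ for each $K\in\K$ not yet treated by this call, and form the guess $Z$ from the answers.
\item Send it $\alpha_Z$ and $\gamma_Z$. If the answers are $1$ and $0$, add $\can Z$ to $\K$ and return $\can Z$.
\item Otherwise, construct $\Phi$, $p$, $q$ as in proposition \ref{descent}, identify the derived source recursively, and go back to step 2.
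\end{enumerate}
\end{algo}

For example, take $G=\{0\mid *1\}$ in normal play. The first guess is $0$. It fails by case (L2), and the recursive call returns $0$. The second guess is $\{0\mid\ \}$. It fails by case (R2), and the recursive call returns $*1$. The third guess is $\{0,*1\mid *1\}$, whose canonical form is $G$.

\begin{prop}
\label{correct}
Let $\can G$ have size $n$ and height $k$. Started on a source whose answers are correct for $\can G$, algorithm \ref{algpart} returns $\can G$ in time polynomial in $n$. This source receives at most $n^2+5n$ tests. They have depth at most $2k+1$, and they are given by one circuit with $O(n^3)$ gates and wires.
\end{prop}

\begin{proof}
Interrupt the execution at any time between two tests. We assign a follower of $\can G$ to each call started so far, in such a way that all the answers given by its source, including those passed on to deeper calls, are correct for this follower.

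Assign $\can G$ to the first call. Suppose that $g$ is assigned to some call, and consider a call that it started in step 4. Since the answers in steps 1 to 3 are correct for $g$, proposition \ref{descent} applies to $g$. Then proposition \ref{isolate} gives a game to assign to the new call. It is a proper follower of $g$, and it did not belong to $\K$ when the new call started.

A finished call has added its assigned game $g$ to $\K$, because $g\sim Z$ and $g$ is canonical. Given two calls, either one is an ancestor of the other, or one finished before the other started. In both cases their assigned games are different. So at most $n$ calls are ever started, and each has at most $k$ ancestors. Since a call repeats its loop only after starting a new call, the algorithm stops, and the first call returns $\can G$.

Step 1 produces at most $2n$ tests in all. Step 2 produces at most two tests for each unordered pair of calls, hence at most $n(n-1)$. Step 3 is executed at most $2n-1$ times. Each of these tests results in exactly one test sent to the first source, for a total of at most $n^2+5n$.

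The comparison tests concern followers of $\can G$ and at most $2n-1$ guesses. Together with the initial tests $p$ and $q$, they use $O(n^2)$ gates and wires. Each passage through algorithm \ref{derived} adds three binary gates, which gives $O(n^3)$ in all. Each guess has size at most $n+1$, so the whole computation takes polynomial time.

Finally, the options of a guess are proper followers of $\can G$, so all the comparison tests have depth at most $k+1$. The updates of $p$ and $q$ add no play gate. So the depth grows by at most one at each of the at most $k$ levels of recursion.
\end{proof}

\begin{proof}[End of the proof of theorem \ref{main}]
Let $h$ bound the height of $\can G$. By proposition \ref{realise}, one query about $G$ gives the value of a test at $\can G$. By proposition \ref{correct}, algorithm \ref{algpart} computes $\can G$ with at most $n^2+5n$ queries, each of size $O(n^3+h)$.

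In normal play, if no bound is given, try $h=1,2,4,\dots$. Abandon an attempt if it needs more than $h$ calls. If it returns a game $K$, check with two queries whether the second player wins $G+(-K)$, where $-K$ is the mirror image of $K$. This holds exactly when $G\sim K$. Whatever the answers are, an attempt makes $O(h^2)$ queries and takes time polynomial in $h$. It succeeds as soon as $h\geq n$.
\end{proof}

\section{Cost of the computation}

\subsection{Lower bounds}

The number of queries in theorem \ref{main} is optimal up to a constant factor, in all the theories except that of nimbers.

\begin{prop}
\label{count}
For mis\`ere impartial games, and for partizan games in either convention, there are at least $2^{n^2/4-O(n\log n)}$ canonical games of size at most $n$. So a deterministic algorithm needs $n^2/4-O(n\log n)$ queries to identify them in the worst case, even if it knows $n$.
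\end{prop}

\begin{proof}
Let $m\geq2$, and let $\mathscr F$ be a family of $m$ distinct subsets of $\{2,\dots,m+1\}$, each with $\lfloor m/2\rfloor$ elements. There are $2^{m^2-O(m\log m)}$ such families. We associate to them distinct canonical games of size at most $2m+5$. This suffices, since a query returns one bit.

In the impartial case, take $E_S=\{*i:i\in S\}$ and $G=\{E_S:S\in\mathscr F\}$. A game can simplify only to an option of one of its options, which here is a Nim-heap. Neither $E_S$ nor $G$ has $0$ as an option, so this heap would have to be $0$. But $E_S$ is losing, and no option of $G$ has $0$ as an option. So $G$ is canonical.

In the partizan case, take $E_S=\{*i\ (i\in S)\mid-1\}$ and $G=\{E_S\ (S\in\mathscr F)\mid-2\}$. Consider normal play first. Because of the Right options $-1$ and $-2$, we have $E_S\not\geq *j$ for all $j$, and $G\not\geq-1$. So no Left option of $E_S$ or $G$ is reversible. Their Right options are Left ends, hence not reversible either. Distinct Nim-heaps are incomparable, and by proposition \ref{compare}, $E_S\geq E_T$ implies $T\subseteq S$. So no option is dominated, and $G$ is canonical. It is also canonical in mis\`ere play, since mis\`ere inequalities imply normal ones.
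\end{proof}

Next, theorem \ref{universal}(1) has no partizan analogue: a polynomial number of queries must be chosen adaptively.

\begin{prop}
\label{nouniv}
In either partizan theory, suppose that $X_1,\dots,X_m$ are fixed games such that the outcomes of the sums $G+X_i$ determine $\can G$ whenever $|\can G|\leq3n+1$. Then $m\geq2^{n-1}-1$.
\end{prop}

\begin{proof}
In normal play, the $2^n-1$ numbers born by day $n-1$ form a chain, and their canonical forms have size at most $n$ \cite{onag}.

For mis\`ere play, replace each such form $x$ by the game defined recursively as $x^\circ=\{-n,(x^L)^\circ\mid n,(x^R)^\circ\}$. It has size at most $3n+1$ and is not an end. By induction with proposition \ref{compare}, $x\geq y$ in normal play implies $x^\circ\geq y^\circ$ in mis\`ere play. In normal play $x^\circ\sim x$, because $-n<x<n$. So the games $x^\circ$ are pairwise distinguishable in mis\`ere play too.

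In both cases we have a chain with $2^n-2$ consecutive pairs. For each $X_i$ and each first player, the winner changes at most once along it. Hence $2m\geq2^n-2$.
\end{proof}

Lastly, the bound on the height cannot be removed for mis\`ere impartial games. Take finitely many games, and let $m>2$ exceed the colours of all their followers $Y$. Then each $*m+Y$ is winning, and by induction on $Y$, the sums $\{*2\}+Y$ and $\{*2,*m\}+Y$ have the same outcome. Both $\{*2\}$ and $\{*2,*m\}$ are canonical, as in the proof of proposition \ref{count}. So no finite set of queries separates $\{*2\}$ from all the other canonical games.

\subsection{Game tree traversal}

When the moves of a partizan game $G$ are available, the tests of algorithm \ref{algpart} can be evaluated directly on $G$. No canonical form is then attached to the positions of $G$, and alpha-beta pruning applies. For $b\geq2$, let
\[
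\lambda=\frac{b-1+\sqrt{b^2+14b+1}}{4}.
\]
This is the growth rate of the cost of randomised alpha-beta search for the \emph{outcome} of a tree with branching $b$, as analysed by Saks and Wigderson \cite{sw}.

\begin{theo}
\label{search}
Let $G$ be a partizan game, in either convention, whose canonical form has size $n$ and height $k$. These two numbers need not be known.
\begin{enumerate}
\item If $G$ is given as an acyclic graph with $E\geq1$ edges, then $\can G$ can be computed with $O(n^3E)$ operations, plus a number of operations polynomial in $n$.
\item If $G$ has height at most $d$, and each player has at most $b$ options in every follower, then $\can G$ can be computed by a randomised algorithm that never errs and visits on average at most $\lambda^d\,(2n(d+1))^{O(k+1)}$ nodes of the game tree.
\end{enumerate}
\end{theo}

\begin{proof}
By proposition \ref{realise}, a test has the same value at $G$ and at $\can G$. For (1), evaluate each gate of the circuit of proposition \ref{correct}, when it is created, at all the vertices of the graph. A play gate needs one pass over the edges.

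For (2), evaluate a play gate by the recursion \eqref{play}. At each node, first evaluate $u$ or $v$, then examine the options in random order, and stop as soon as the value is known. We have $\lambda^2=\frac{b-1}{2}\lambda+b$ and $b/2\leq\lambda\leq b$.

Leave aside for the moment the work spent on $u$ and $v$. As in \cite{sw}, the expected number of nodes visited at distance $j$ from the start is at most $\lambda^j$ if the player to move wins, and at most $b\lambda^{j-1}\leq2\lambda^j$ otherwise. This follows by induction on $j$. Indeed, a player who loses examines at most $b$ options, all won by the opponent. A player who wins examines at most one option lost by the opponent, and on average at most $(b-1)/2$ others.

Let $s=O(n^3)$ bound the number of gates, and let $V_r(e)$ be the largest expected number of visits for a play gate of depth at most $r$, at a node of height at most $e\leq d$. Evaluating $u$ or $v$ at a node requires at most $s$ play gates of smaller depth. So $V_0=0$ and
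\[
V_r(e)\leq\sum_{j=0}^{e}2\lambda^j\bigl(1+sV_{r-1}(e-j)\bigr).
\]
By induction, $V_r(e)\leq\lambda^e(4s(d+1))^r$. There are $O(n^2)$ tests, and each requires at most $s$ play gates of depth at most $2k+1$ to be evaluated at the root.
\end{proof}

For example, with two options for each player, the game tree can have $4^d$ leaves, and the computation from the bottom up visits all of them. When $(k+1)\log(2nd)=o(d)$, theorem \ref{search} finds the canonical form after $O(1.69^d)$ visits on average.

\section*{Conclusion}

The reduction of values to outcomes, which Lemoine and Viennot used for nimbers, holds in all four classical theories of finite games. Given a bound on the length of the game in mis\`ere play, solving the sums $G+X$ and knowing the canonical form of $G$ are polynomially equivalent. The overhead depends on the size of the final form, and not on the forms of the intermediate positions. In mis\`ere impartial play, a winning strategy for one fixed sum already contains the canonical form, for all games within given bounds on height and canonical size.

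These results do not make large canonical forms cheap, and they use added games $X$ that need not be positions of the ruleset under study. So they leave intact the advantage of mis\`ere quotients \cite{ps}, which restrict $X$ to such positions. We have not implemented the algorithms, and the polynomial that bounds the size of $U_n$ has a large degree. It would be interesting to find the least possible size of a universal game, and to know whether theorem \ref{main} extends to loopy games.

\end{document}
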